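\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\newcommand{\UE}{\mathcal{U}_{\mathcal{E}}}
\newcommand{\Inst}{\mathcal{E}_0}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}

\title{A Coupling Proof of the Estimation-Regret Trade-off\\ Under Network Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online experiment on a network must pay in regret for what it learns about inferior treatments. The main theorem of Zhang and Wang quantifies this price: with $M$ exposure super arms, every design has an instance on which the square root of the regret times the estimation error is $\Omega(\sqrt M)$. We give a one-page, self-contained proof, with the explicit bound $\sqrt{M/N}/256$ for $N$ units. The proof takes the smallest median number of pulls over a box of instances and couples that many observations of one arm. It uses no Kullback--Leibler divergence, chain rule or Pinsker inequality. It also supplies two steps missing from the original argument: regret and error are large on the same instance, and policies that hardly explore are covered. The proof extends to bounded rewards, and hence to the adversarial setting.
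\end{abstract}

\section{Introduction}

Under network interference, the outcome of a unit depends on the treatments of other units. \citet{ZW} study sequential experiments of this kind through a bandit model called \texttt{MAB-N}, whose arms are patterns of exposure. A design in this model is judged by its cumulative regret $\Reg_\nu$ and by its error $e_\nu$ in estimating average treatment effects (ATEs). Their main theorem says that $\max_\nu\sqrt{\Reg_\nu}\,e_\nu=\Omega(\sqrt M)$ for every design, where $M$ is the number of arms. Their Pareto-optimality results rest on this bound.

The usual route to such a bound starts from a fixed instance and perturbs a rarely pulled arm. It then reduces estimation to testing, applies Pinsker's inequality, decomposes the Kullback--Leibler (KL) divergence of the adaptive history, and bounds the divergence of one round. This yields a large error on one of two instances, measured against the regret on the first. More work is needed to put both factors on one instance, and more again if that regret is very small.

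We choose the starting instance extremally, and we count pulls by their median instead of their mean. The extremal choice bounds the regret on both instances at once. The median lets us work with a fixed number of observations, so the only distributions to compare are two Gaussians. The paper contributes the following.
\begin{itemize}
\item We prove the lower bound for every network, exposure mapping, policy and estimator, under the original condition and with an explicit constant. No result from bandit theory or information theory is invoked.
\item We deduce a quantitative criterion for Pareto-optimality, and check that the order $\sqrt{M/N}$ cannot be improved in general.
\item We show that the same proof applies to bounded rewards, and so gives a lower bound in the adversarial setting of \citet{ZW}.
\end{itemize}

Section~\ref{related} discusses earlier proofs and Section~\ref{framework} recalls the model. Section~\ref{pareto} states the lower bound and the criterion. Section~\ref{alg} treats sharpness, Section~\ref{adv} treats bounded rewards, and Section~\ref{conclusion} concludes. The whole proof of the main theorem is Appendix~\ref{app:main}.

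\section{Related Work}\label{related}

Two lines of work are relevant: (i) lower bounds for the estimation-regret trade-off, and (ii) general techniques for bandit lower bounds.

In the first line, the product bound is due to \citet{SW}. \citet{ZW} introduced the network model and the factor $\sqrt M$, and \citet{WH} treat a design-based variant. Both network papers follow the KL route described above. Three later papers are closest to our argument.

\citet{LSS} point out the mismatch between the two instances in a two-armed nonparametric contextual model. They resolve it by passing repeatedly to instances of smaller regret, and an assumed lower bound on the regret makes the recursion stop. Our extremal choice is a one-step counterpart of their descent, and it needs no such assumption.

\citet{MCW} prove same-instance bounds for the length of uniformly valid confidence intervals, using the chain rule and Pinsker's inequality. They handle policies of small regret by using several base instances, and we also change the base instance in that case. Uniform coverage forces an interval to be long at the base instance itself. A point estimator can be exact there, so that step is not available here.

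\citet{WZ} give a short KL proof of a lower bound under a regret budget that holds on all instances, in a model with regularization. They too perturb a least-sampled arm, in whichever direction is feasible. Their formulation takes the worst cases of regret and error separately, so it does not bound the product on a single instance. We know of no earlier complete proof of Theorem~\ref{main} in its same-instance form for all policies.

From the second line we borrow standard ideas. Comparing two instances is the method of \citet{LC}. Working on the event that an arm is pulled few times goes back to \citet{LR}; see also \citet{MT}. Drawing all rewards in advance is described in \citet[Section~4.6]{LS}, and \citet[Chapter~2]{Sl} avoids the adaptive chain rule by working with independent samples. Our contribution is to combine these with the least median over a box of instances.

\section{Framework}\label{framework}

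\subsection{Setting: \texttt{MAB-N}}

We recall the model of \citet{ZW}. There are $N$ units, a set $\mathcal K$ of $K$ treatments, a network $\mathbb H$ and a horizon $T$. When the super arm $A_t\in\mathcal K^N$ is played in round $t$, unit $i$ returns
\[
r_{i,t}=Y_i(A_t)+\eta_{i,t},\qquad Y_i(A_t)\in[0,1].
\]
The noise is centered, $1$-sub-Gaussian, and drawn independently for each unit and round. An instance $\nu$ specifies the reward distributions, and $\Inst$ is the set of instances.

An exposure mapping $\mathbf S$ gives each super arm $A$ an \emph{exposure} $(\mathbf S(i,A,\mathbb H))_{i\le N}$. Given a clustering $\mathcal C$ of the units, $\UE$ is the set of attainable exposures that are constant on each cluster. Write
\[
M=|\UE|,\qquad \UE=\{S^{(0)},\dots,S^{(M-1)}\}.
\]
In round $t$, a policy $\pi$ selects $S_t\in\UE$ from the past super arms and individual rewards, possibly at random. We say that it \emph{pulls arm $a$} if $S_t=S^{(a)}$. A fixed sampling rule $\Prob(\cdot\mid S_t)$ then draws $A_t$ among the super arms with exposure $S_t$. The mean reward of an exposure $S$ is
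\[
\mu(S)=\frac1N\sum_{i=1}^N\sum_{A}Y_i(A)\,\Prob(A\mid S).
\]

\subsection{Goal: estimation-regret trade-off}

The ATE between arms $a$ and $b$ is $\Delta^{(a,b)}=\mu(S^{(a)})-\mu(S^{(b)})$. An estimator $\hat\Delta$ may use the whole history and may be randomized. A \emph{design} is a pair $\{\pi,\hat\Delta\}$, and its two losses are
\[
\Reg_\nu(T,\pi)=T\max_{S\in\UE}\mu(S)-\E_\nu\sum_{t=1}^T\mu(S_t),
\qquad
e_\nu(T,\hat\Delta)=\max_{a,b}\E_\nu\big|\hat\Delta^{(a,b)}-\Delta^{(a,b)}\big|.
\]
\citet{ZW} define Pareto-dominance by comparing orders of growth. We keep track of the factors explicitly.

\begin{definition}
For $\lambda_1,\lambda_2\ge1$, the design $\{\pi',\hat\Delta'\}$ \emph{dominates} $\{\pi,\hat\Delta\}$ \emph{by factors} $(\lambda_1,\lambda_2)$ if for every $\nu'\in\Inst$ there is $\nu\in\Inst$ with
\[
\Reg_{\nu'}(T,\pi')\le\Reg_\nu(T,\pi)/\lambda_1
\quad\text{and}\quad
e_{\nu'}(T,\hat\Delta')\le e_\nu(T,\hat\Delta)/\lambda_2 .
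\]
\end{definition}

\section{Pareto-optimality}\label{pareto}

Our only hypothesis is that of \citet{ZW}.

\begin{condition}\label{cond}
$2\le|\UE|\le T$.
\end{condition}

\begin{theorem}[Trade-off lower bound]\label{main}
Under Condition~\ref{cond}, for every policy $\pi$ and every estimator $\hat\Delta$ there is an instance $\nu\in\Inst$ with
\[
\sqrt{\Reg_\nu(T,\pi)}\;e_\nu(T,\hat\Delta)\;\ge\;\frac1{256}\sqrt{\frac{|\UE|}{N}}.
\]
\end{theorem}

\citet[Section~4]{ZW} hold $N$ fixed and state the bound as $\Omega_{K,T}(\sqrt{|\UE|})$. The factor $N^{-1/2}$ appears in the last line of their proof. Theorem~\ref{main} is thus their theorem with an explicit constant.

\paragraph{The challenge of the proof.}
The argument in Appendix~G of the arXiv version of \citet{ZW} fixes an instance $\nu_1$ and lowers one suboptimal arm to obtain $\nu_2$. The shift $\alpha$ has order $\sqrt{M/(N\Reg_{\nu_1})}$. This leaves two points open.

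(i) The large error may occur on $\nu_2$, but it is multiplied by $\sqrt{\Reg_{\nu_1}}$. No lower bound on $\Reg_{\nu_2}$ is given.

(ii) The shift must be at most $1$, which fails when $\Reg_{\nu_1}$ is small. For example, a policy that always pulls the best arm of $\nu_1$ has zero regret on both instances, so neither of them witnesses the theorem.

\paragraph{The sketch of the proof.}
Give arm $0$ mean $1/2$, and let the other means range over $[0,1/4]$. Let $k$ be the smallest median number of pulls of a suboptimal arm, over all these instances. Then \emph{every} one of them has regret at least of order $Mk$, which settles (i). At an instance and arm attaining $k$, shift the mean by about $(kN)^{-1/2}$. With constant probability the two experiments can be made to produce identical data, so one of them has error at least of that order. Multiplying cancels $k$. If $k=0$, the arm is ignored with probability at least $1/2$ whatever its mean. We then make it the best arm, which settles (ii). Appendix~\ref{app:main} gives the full proof.

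\medskip
The sufficient condition for Pareto-optimality follows at once.

\begin{theorem}[Criterion for Pareto-optimality]\label{criterion}
Assume Condition~\ref{cond}, and suppose that $\sqrt{\Reg_\nu(T,\pi)}\,e_\nu(T,\hat\Delta)\le L\sqrt{|\UE|}$ for all $\nu\in\Inst$. If another design dominates $\{\pi,\hat\Delta\}$ by factors $(\lambda_1,\lambda_2)$, then $\sqrt{\lambda_1}\,\lambda_2\le256L\sqrt N$.
\end{theorem}

In particular, if $N$ is fixed and $L$ is polylogarithmic, neither loss can be improved by more than a polylogarithmic factor without worsening the other.

\section{Algorithm}\label{alg}

The algorithm \texttt{UCB-TSN} of \citet{ZW} pulls the arms in rotation for $T_1$ rounds, estimates the ATEs by differences of sample means, and then runs UCB. Its special case $T_1=T$ already shows that Theorem~\ref{main} is sharp. We record the routine calculation because it involves no logarithms.

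\begin{theorem}[Matching upper bound]\label{upper}
Under Condition~\ref{cond}, pulling the arms in rotation and taking differences of sample means gives, for all $\nu\in\Inst$,
\[
\sqrt{\Reg_\nu(T,\pi)}\;e_\nu(T,\hat\Delta)\le2\sigma\sqrt{|\UE|},
\qquad \sigma^2=\frac1N+\frac14 .
\]
If each exposure in $\UE$ comes from a single super arm, this holds with $\sigma^2=1/N$.
\end{theorem}

In the latter case the minimax product is $\Theta(\sqrt{|\UE|/N})$, with absolute constants.

\section{Extension to adversarial setting}\label{adv}

In the adversarial setting of \citet{ZW}, the rewards are $r_{i,t}=Y_i(A_t)+f_t+\eta_{i,t}$, with a prespecified drift $f_t$ and centered i.i.d.\ noise, and they must lie in $[0,1]$. This excludes the Gaussian instances used for Theorem~\ref{main}. However, the proof uses the noise distribution in only one line.

\begin{theorem}[Bounded rewards]\label{bounded}
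Assume Condition~\ref{cond}.

(i) The instance in Theorem~\ref{main} can be taken to have rewards in $\{-1,1\}$.

(ii) In the adversarial setting, Theorem~\ref{main} holds with $768\sqrt3$ in place of $256$, already for $f_t\equiv0$.
\end{theorem}

\section{Conclusion and future work}\label{conclusion}

One integer, the least median number of pulls, controls both sides of the trade-off. It bounds the regret from below on a whole box of instances, and it limits the data on one arm at one of them. The network enters only through the number of exposures and the number of rewards seen per round. We have not optimized the constant. We also leave open the exact dependence on $N$ when many super arms share an exposure, where Theorems~\ref{main} and~\ref{upper} differ by a factor of order $\sqrt N$.

\begin{thebibliography}{99}

\bibitem[Lai and Robbins(1985)]{LR}
T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6:4--22, 1985.

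\bibitem[Lattimore and Szepesv\'ari(2020)]{LS}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Le~Cam(1973)]{LC}
L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1:38--53, 1973.

\bibitem[Li et~al.(2025)]{LSS}
J.~Li, K.~Shi, and D.~Simchi-Levi. Beyond ATE: Multi-criteria design for A/B testing. arXiv:2509.05864, 2025.

\bibitem[Ma et~al.(2026)]{MCW}
W.~Ma, T.~T. Cai, and Y.~Wei. Optimal regret--inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557, 2026.

\bibitem[Mannor and Tsitsiklis(2004)]{MT}
S.~Mannor and J.~N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{Journal of Machine Learning Research}, 5:623--648, 2004.

\bibitem[Simchi-Levi and Wang(2023)]{SW}
D.~Simchi-Levi and C.~Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. In \emph{AISTATS}, 2023.

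\bibitem[Slivkins(2019)]{Sl}
A.~Slivkins. Introduction to multi-armed bandits. arXiv:1904.07272, 2019.

\bibitem[Wang et~al.(2025)]{WH}
Z.~Wang, H.~Hong, C.~Li, H.~Li, Z.~Zhang, and H.~Wang. Design-based bandits under network interference: Trade-off between regret and statistical inference. In \emph{NeurIPS}, 2025. arXiv:2510.07646.

\bibitem[Wang and Zhang(2026)]{WZ}
Z.~Wang and Z.~Zhang. Regret, regularization, and inference: A three-dimensional trade-off in online experimental design. arXiv:2612.14199, 2026.

\bibitem[Zhang and Wang(2024)]{ZW}
Z.~Zhang and Z.~Wang. Online experimental design with estimation-regret trade-off under network interference. arXiv:2412.03727, 2024. Conference version in \emph{NeurIPS}, 2025; our comments refer to the arXiv text.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{main}}\label{app:main}

For $\theta=(\theta_1,\dots,\theta_{M-1})\in[0,1]^{M-1}$, put $\theta_0=1/2$ and define an instance with standard Gaussian noise as follows. Let $Y_i(A)=\theta_a$ if $A$ has exposure $S^{(a)}$, and let $Y_i(A)=0$ if the exposure of $A$ is outside $\UE$.\footnote{The proof is unchanged if the policy may choose $A_t$ freely in $\mathcal K^N$. The super arms with exposure outside $\UE$ then act as one extra arm of mean $0$.} Whatever the sampling rule, a pull of arm $a$ returns $N$ independent $\mathcal N(\theta_a,1)$ rewards, and $\Delta^{(a,0)}=\theta_a-1/2$. Write $\Reg(\theta)$ and $e(\theta)$ for the two losses, and $n_a$ for the total number of pulls of arm $a$.

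\paragraph{Step 1: the least median.}
Let $B=[0,1/4]^{M-1}$. Let $k\ge0$ be the least integer for which some $\theta\in B$ and some arm $a\ge1$ satisfy
\begin{equation}\label{median}
\Prob_\theta(n_a\le k)\ge\tfrac12 .
\end{equation}
It exists because $n_a\le T$. Fix such $\theta$ and $a$. By minimality, $\Prob_\xi(n_b\ge k)>1/2$ for all $\xi\in B$ and all $b\ge1$. On $B$, each pull of an arm $b\ge1$ costs at least $1/4$. Hence
\begin{equation}\label{box}
\Reg(\xi)\ge\frac14\,(M-1)\,\frac k2\ge\frac{Mk}{16}\qquad\text{for all }\xi\in B.
\end{equation}

\paragraph{Step 2: two instances with large regret.}
We choose $\theta$ and $\theta'$ that differ only in coordinate $a$, by an amount $\delta$, so that \eqref{median} holds and
\begin{equation}\label{pair}
\delta\sqrt{kN}\le\frac18,
\qquad
\delta^2\min\{\Reg(\theta),\Reg(\theta')\}\ge\frac{M}{1024N}.
\end{equation}

If $k\ge1$, keep $\theta$ and put $\delta=1/(8\sqrt{kN})\le1/8$. One of $\theta_a\pm\delta$ lies in $[0,1/4]$; take it as $\theta'_a$. Both instances lie in $B$, so \eqref{box} gives \eqref{pair}.

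If $k=0$, reset $\theta_a=3/4$ and put $\theta'_a=1$, so that $\delta=1/4$. The probability of never pulling an arm does not depend on its mean, so \eqref{median} holds for both instances. Every other arm now costs at least $1/4$ per pull. Both regrets are therefore at least $T/8\ge M/8$, which gives \eqref{pair}.

\paragraph{Step 3: coupling.}
Run the design under $\theta$ and under $\theta'$, drawing in advance the rewards for the $j$-th pull of each arm, for all $j\le T$. Let $X,X'\in\mathbb R^{kN}$ hold the rewards for the first $k$ pulls of arm $a$ in the two runs. If $k=0$, they are empty and hence equal. Otherwise they are Gaussian vectors with identity covariance whose means are at distance $d=\delta\sqrt{kN}$. Their densities $p,p'$ cross on the hyperplane bisecting the two means, so
\begin{equation}\label{tv}
\TV(p,p'):=1-\int\min(p,p')=\Prob\big(|\mathcal N(0,1)|\le d/2\big)\le d\le\tfrac14 .
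\end{equation}
We can thus draw them with $\Prob(X\ne X')\le1/4$: with probability $\int\min(p,p')$ take a common value from the normalized $\min(p,p')$, and otherwise draw from the normalized remainders. Draw everything else independently of $(X,X')$. Let the two runs share the rewards of all other arms, and the random numbers used by the policy, the sampling rule and the estimator.

Let $G$ be the event that $X=X'$ and the run under $\theta$ pulls arm $a$ at most $k$ times. By \eqref{median}, $\Prob(G)\ge1/2-1/4=1/4$. On $G$ that run reads only values that the two runs share, so by induction on $t$ the runs are identical. They then report the same estimate $\hat\Delta^{(a,0)}$ for two targets at distance $\delta$, and their absolute errors sum to at least $\delta$. Taking expectations,
\[
e(\theta)+e(\theta')\ge\delta/4 .
\]
One of the two instances therefore has $e\ge\delta/8$. By \eqref{pair}, that same instance satisfies
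\[
\sqrt{\Reg}\;e\ge\frac18\sqrt{\frac M{1024N}}=\frac1{256}\sqrt{\frac MN}.\tag*{$\square$}
\]

\section{Proofs of Theorems~\ref{criterion} and~\ref{upper}}

\begin{proof}[Proof of Theorem~\ref{criterion}]
Apply Theorem~\ref{main} to the dominating design $\{\pi',\hat\Delta'\}$ to obtain $\nu'$, and let $\nu$ be the instance given by dominance. Then
\[
\frac1{256}\sqrt{\frac MN}
\le\sqrt{\Reg_{\nu'}(T,\pi')}\,e_{\nu'}(T,\hat\Delta')
\le\frac{\sqrt{\Reg_\nu(T,\pi)}\,e_\nu(T,\hat\Delta)}{\sqrt{\lambda_1}\,\lambda_2}
\le\frac{L\sqrt M}{\sqrt{\lambda_1}\,\lambda_2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
The average of the $N$ rewards in round $t$ has mean $\mu(S_t)$ and variance at most $\sigma^2$. Indeed, the noise contributes at most $1/N$. The draw of $A_t$ contributes at most $1/4$, and nothing if $S_t$ determines $A_t$. Under rotation the rounds are independent, and each arm receives at least $\lfloor T/M\rfloor\ge T/(2M)$ of them. A difference of two sample means is therefore unbiased with variance at most $4\sigma^2M/T$. Hence $e_\nu\le2\sigma\sqrt{M/T}$, while $\Reg_\nu\le T$.
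\end{proof}

\section{Proof of Theorem~\ref{bounded}}

In Appendix~\ref{app:main}, replace $\mathcal N(x,1)$ by a reward distribution with mean $x$ and density $q_x$, for $x\in[0,1]$. Only the bound $\TV(p,p')\le1/4$ in \eqref{tv} must be checked again. It is needed only for $k\ge1$, when both means lie in $[0,1/4]$. We claim that it holds whenever
\begin{equation}\label{root}
\|\sqrt{q_x}-\sqrt{q_y}\|_2\le2|x-y|\qquad\text{for }x,y\in[0,1/4].
\end{equation}
Indeed, \eqref{root} gives $\rho:=\int\sqrt{q_{\theta_a}q_{\theta'_a}}\ge1-2\delta^2$, and independence gives $\int\sqrt{pp'}=\rho^{kN}$. By the Cauchy--Schwarz inequality and \eqref{pair},
\begin{align*}
\TV(p,p')&=\frac12\int\big|\sqrt p-\sqrt{p'}\big|\big(\sqrt p+\sqrt{p'}\big)
\le\sqrt{1-\rho^{2kN}}\\
&\le\sqrt{2kN(1-\rho)}\le2\delta\sqrt{kN}\le\frac14 .
\end{align*}
In both families below the noise is centered and lies in an interval of length $2$, so it is $1$-sub-Gaussian by Hoeffding's lemma.

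(i) Take $q_x(\pm1)=(1\pm x)/2$. Then $\|\partial_x\sqrt{q_x}\|_2^2=1/(4(1-x^2))\le4/15$ on $[0,1/4]$, which gives \eqref{root}.

(ii) Let $g(u)=\sqrt{3/2}\,\max(1-|u|,0)$, so that $\int g^2=1$, and take $q_x(r)=g(r-x)^2$. Then
\[
\|\sqrt{q_x}-\sqrt{q_y}\|_2\le\|g'\|_2\,|x-y|=\sqrt3\,|x-y|,
\]
which gives \eqref{root}. So Theorem~\ref{main} holds with i.i.d.\ noise of density $g^2$ and rewards in $[-1,2]$. The map $r\mapsto(1+r)/3$ turns these instances into instances of the adversarial setting with $f_t\equiv0$. Any design for the rescaled instances gives a design for the original ones, by rescaling the observed rewards and multiplying the estimates by $3$. Both losses on a rescaled instance are one third of those on the original, so the lower bound is divided by $3\sqrt3$. \hfill$\square$

\end{document}
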